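# Optimality and Logarithmic Slowdown of Linear Transformers in Learning Markov Chains after Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. study in-context learning (ICL) of binary Markov chains by linear self-attention (LSA). Their prompts contain $n$ trajectories of length $d+1$, all started from one fixed distribution. We ask how much the model depends on seeing this start, and answer by hiding the first $k$ states of every trajectory. We (1) construct, for $k=0$, a 1-layer single-head model with excess risk $O(1/n+1/d)$, so the gap to the convex relaxation vanishes as $n,d\to\infty$; (2) prove that at every fixed depth, with any number of heads, the optimal excess risk has exact order $\min\{1,\ 1/n+1/d+k/d+k/\log n\}$; and (3) determine the exact rate for all polynomial predictors of bounded degree, which is $1/n$ for $k\le1$ and $\min\{1,\ k/d+k/\log n\}^3$ for $k\ge2$. Hiding a single state thus slows LSA from $1/n$ to $1/\log n$, although counting transitions still achieves $1/n$. Depth of order $\log n$ is necessary and sufficient to undo the slowdown.

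## 1 Introduction

The theory of ICL is most complete for linear regression with a fixed input distribution. There, one LSA layer stores an inverse covariance in its weights and learns at rate $1/n$ from $n$ examples [2, 3]. Markovian data do not allow this solution, because the unknown transition kernel determines the input distribution as well as the labels.

Ding, Lu, Lu, Nowicki and Gao [1] proposed a model of this situation in which each token is a whole trajectory of a binary chain. They give optimal 1-layer weights for trajectories of length two. For longer trajectories they solve a convex relaxation, and observe that a single head need not realize its solution. They do not determine how small the optimal loss is.

In their model the kernel changes between prompts, but the law of the first state does not. The first coordinate of each token is therefore a reference whose distribution can be stored in the weights. A window cut from a running process has no such coordinate. This leads to our question:

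> *How well can LSA learn a Markov chain in context if each trajectory runs for $k$ steps before it is recorded?*

The burn-in changes neither the kernel nor the function to be learned. We show that it changes the number of examples LSA needs from polynomial to exponential in the inverse accuracy.

**Our contributions.** Our lower bounds allow arbitrary real weights, chosen with knowledge of $n$, $d$ and $k$.

▶ In the setting of [1], we give an explicit head with excess risk $O(1/n+1/d)$. When $n\gg d\gg1$, no number of layers or heads improves even its leading constant (Theorem 3.2).

▶ We determine the optimal excess risk at every fixed depth, up to constants, jointly in $n$, $d$ and $k$. One head in one layer always attains this order (Theorem 4.1). After any burn-in, a polynomial rate requires logarithmic depth, and logarithmic depth restores $O(1/n+1/d)$ (Theorem 4.2).

▶ We solve the same problem for all predictors of bounded degree. Biases, positional encodings, extra width and polynomial activations can postpone the slowdown by only one step (Theorem 4.3).

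**Related work.** Three lines of work are relevant.

(1) **Regression tasks.** One LSA layer fails when the input covariance varies between prompts [3, 4]. Gatmiry et al. [5] use the polynomial degree of a deep LSA model to show that depth must grow with the condition number. Our lower bounds also start from the degree. The logarithm in our rates comes from a further tradeoff between bias and variance at a fixed degree. Our deep construction uses the known ability of LSA to whiten its inputs [6, 7].

(2) **Dynamical data.** Softmax transformers predict Markov chains by counting transitions [8, 9]. For linear dynamical systems, Cole et al. [10] prove an error floor for a class of 1-layer linear transformers and give a construction of logarithmic depth. They leave open whether that depth is necessary. We prove necessity for the binary model of [1] with burn-in, which does not settle their Gaussian model. Zhou et al. [11] find the exact gap of 1-layer LSA, of order $1/n$, on a fixed autoregressive process, and extend their lower bound to deeper models. We know of no earlier sharp rate for the model of [1], or of an earlier logarithmic rate caused by burn-in.

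(3) **Polynomial methods in statistics.** Unbiased estimation of an approximating polynomial of degree about $\log n$ is a standard device [12]. So is the use of complex analysis for lower bounds in inverse problems [13]. We also borrow the low-degree projection of a likelihood ratio [14] and an exchangeability argument for ridge regression [15].

## 2 Preliminaries

Fix $p\in(0,1)$ and put $q=1-p$. The constants $c,C>0$ and those implicit in $\asymp$ depend only on $p$, and may change from line to line.

### 2.1 Markov Chains

As in [1], the transition probabilities $p_{01},p_{11}$ are independent and uniform on $(0,1)$. Put
$$\alpha=p_{01},\qquad \lambda=p_{11}-p_{01},\qquad \mu=\frac{\alpha}{1-\lambda},\qquad \rho=\mu(1-\mu).$$
A chain $s$ with this kernel has conditional mean $\alpha+\lambda s_t$ at time $t+1$, and stationary mean $\mu$. The pair $(\mu,\lambda)$ has density $1-\lambda$ on its range. The eigenvalue $\lambda$ has density $1-|\lambda|$ on $(-1,1)$, so $\mathbb E|\lambda|^m=2/((m+1)(m+2))$.

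We write $\mathbb E_{\mu,\lambda}$ for expectation given the kernel, $\mathbb E$ for the full expectation, and $\|Y\|=(\mathbb EY^2)^{1/2}$.

### 2.2 Data Formalism

Given the kernel, run $n+1$ independent chains with $s^{(i)}_1\sim\mathrm{Bernoulli}(p)$. For a *burn-in* $k\ge0$, record the windows
$$z^{(i)}=(s^{(i)}_{k+1},\dots,s^{(i)}_{k+d+1})=(x^{(i)},y^{(i)})\in\{0,1\}^d\times\{0,1\}.$$
The first $n$ windows form the context, and $x=x^{(n+1)}$ is the query. The prompt is
$$Z_0=\begin{bmatrix}x^{(1)}&\cdots&x^{(n)}&x\\ y^{(1)}&\cdots&y^{(n)}&0\end{bmatrix}.$$
The case $k=0$ is the model of [1]. We let $k=\infty$ denote stationary windows, with $\lambda^\infty=0$.

For a window $z$ and times $t_1\le\dots\le t_u$, the Markov property gives
$$\mathbb E_{\mu,\lambda}[z_{t_1}\cdots z_{t_u}]=m_{t_1}\prod_{j=1}^{u-1}\big(\mu+(1-\mu)\lambda^{t_{j+1}-t_j}\big),\qquad m_t=\mu+(p-\mu)\lambda^{k+t-1}.\tag{1}$$

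### 2.3 Model and Training Objective

Let $M=\mathrm{diag}(I_n,0)$. An LSA model with $L$ layers and $H$ heads computes
$$Z_{l+1}=\Big(I+\sum_{h=1}^HP_{l,h}\mathsf G_lQ_{l,h}\Big)Z_l,\qquad \mathsf G_l=\frac1nZ_lMZ_l^\top,\qquad \hat y=[Z_L]_{d+1,n+1},$$
with arbitrary $P_{l,h},Q_{l,h}\in\mathbb R^{(d+1)\times(d+1)}$. The case $H=1$ is the architecture of [1]. For $L=H=1$ the output is $b^\top\mathsf G_0Ax$, with free parameters $b\in\mathbb R^{d+1}$ and $A\in\mathbb R^{(d+1)\times d}$.

The convex relaxation of [1] allows every bilinear function of $\mathsf G_0$ and $x$. It is the case $L=1$, $H=d+1$, as one sees by giving each head a standard basis vector as its $b$.

The training loss $\mathbb E(\hat y-y^{(n+1)})^2$ equals the loss of an oracle that knows the kernel, plus the *excess risk*
$$\mathcal E(\hat y)=\mathbb E(\hat y-\alpha-\lambda x_d)^2.$$
Let $\mathcal E_{L,H}=\mathcal E_{L,H}(n,d,k)$ be its infimum over the weights. Setting weights to zero shows that $\mathcal E_{L,H}\le1$ and that it is nonincreasing in $L$ and $H$.

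**Lemma 2.1** (***Form of the output***). *The output is a polynomial of degree at most $3^L$ in the prompt. It has the form $\xi^\top x$, where $\xi$ is a polynomial function of the context that vanishes on the zero context.*

*Proof.* Each layer at most triples the degree. By induction, $\mathsf G_l$ depends only on the context and vanishes when the context does. So the last column of $Z_L$ is a context-dependent matrix applied to $(x,0)$, and this matrix is $I$ on the zero context. ∎

**A baseline.** Average the labels of the $N$ context windows with $x^{(i)}_d=x_d$, and predict $1/2$ if $N=0$. The conditional excess risk is at most $1/(2(N+1))$. If the observed value of $x_d$ has probability $w$, then $N\sim\mathrm{Bin}(n,w)$ and $\mathbb E[1/(N+1)]\le1/((n+1)w)$. Summing over the two states gives $\mathcal E\le1/(n+1)$ for every $d$ and $k$.

## 3 Optimality of 1-Layer LSA without Burn-In

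The target $\alpha+\lambda x_d$ has an intercept, but LSA is linear in the query. The average $\bar x=\frac1d\sum_tx_t$ provides a substitute, since $(1-\lambda)\bar x\approx\alpha$. Given $a_0,a_1\in\mathbb R^{d+1}$, we therefore define $A$ by
$$Ax=x_d\,a_1+\bar x\,(a_0-a_1).\tag{2}$$
The prediction is then $\theta_1x_d+(\theta_0-\theta_1)\bar x$, where $\theta_j=b^\top\mathsf G_0a_j$. We need $\theta_0\approx1$ and $\theta_1\approx\lambda$ from the same vector $b$, whatever the value of $\mu$.

**A head that cancels the stationary mean.** Take
$$b=qe_1-pe_{d+1},\tag{3}$$
which compares the two ends of a window. For a polynomial $g$ of degree at most $d$, let $g^*(\lambda)=\lambda^dg(1/\lambda)$ be its reversal. Let $|g|_1$ be the sum of the absolute values of its coefficients, and use $|a|_1$ likewise for vectors.

**Lemma 3.1** (***Endpoint identity***). *Let $k<\infty$ and let $b$ be given by (3).*

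*(i) If $g(\lambda)=\sum_{t=1}^{d+1}a_t\lambda^{t-1}$ satisfies $g(1)=0$, then*
$$\mathbb E_{\mu,\lambda}[b^\top\mathsf G_0a]=pq\lambda^kg+\rho\big[(q-\lambda^k)g-pg^*\big].$$

*(ii) For every polynomial $\psi$ of degree at most $d$ that is divisible by $\lambda^k$, there is a vector $a$ with $|a|_1\le C|\psi|_1$ such that, for every kernel,*
$$\big|\mathbb E_{\mu,\lambda}[b^\top\mathsf G_0a]-\psi(\lambda)\big|\le C|\psi^*(\lambda)|.$$

When $k=0$ and $g^*=-g$, the bracket in (i) is zero and $\mu$ drops out exactly. This gives the following weights.

**Theorem 3.2** (***An explicit optimal head***). *Let $k=0$ and $d\ge2$. The head (2)–(3) with*
$$a_0=\frac{e_1-e_{d+1}}{pq},\qquad a_1=\frac{e_2-e_d}{pq}$$
*has excess risk at most*
$$\Big(\frac{2}{pq\sqrt n}+\frac1{2\sqrt d}+\frac3d\Big)^2.$$
*If $d\to\infty$ and $n/d\to\infty$, then both its excess risk and $\inf_{L,H}\mathcal E_{L,H}$ equal*
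$$\Big(\frac{13}{12}-\frac43\ln2+o(1)\Big)\frac1d.$$

Both results are proved in Appendix B. The realizability gap of [1] is $\mathcal E_{1,1}-\mathcal E_{1,d+1}$. By Theorem 3.2 it is $O(1/n+1/d)$, and it is a vanishing fraction of the excess risk when $n\gg d\gg1$.

## 4 Multilayer LSA Learns at a Logarithmic Rate after Burn-In

Define
$$\ell=\min\{d,\ 1+\ln n\},\qquad R=\min\Big\{1,\ \frac1n+\frac1d+\frac k\ell\Big\}.$$

**Theorem 4.1** (***Optimal rate at every fixed depth***). *For all $n,d,L,H\ge1$ and all $k\in\{0,1,\dots,\infty\}$,*
$$c\,3^{-11L}R\ \le\ \mathcal E_{L,H}\ \le\ \mathcal E_{1,1}\ \le\ CR.$$

*Proof (sketch).* For the upper bound with $k\ge1$, approximate the constant $1$ by a polynomial of degree $N$ divisible by $\lambda^k$, and apply Lemma 3.1(ii). The squared bias has order $k/N$, and the variance is at most $e^{O(N)}/n$. We can take $N\asymp\ell$.

For the lower bound, the sum of the entries of $\xi$ must be close to $1$ on typical prompts. By (1), its mean and second moment are polynomials in $\mu$ whose degrees do not depend on $n$ or $d$. We can therefore extrapolate to $\mu=0$, where the state $0$ is absorbing. There, a window is nonzero with probability $p\lambda^k$, so the mean is a polynomial divisible by $\lambda^k$. The second moment bounds this polynomial by a power of $n$ on a complex disk. Hence only $O(\log n)$ of its coefficients matter, and the same approximation problem gives the lower bound. The complete proof is in Appendices B.3 and C. ∎

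At a fixed depth, and for sufficiently long windows, reaching a small excess risk $\epsilon$ takes $\Theta(1/\epsilon)$ examples when $k=0$. It takes $\exp(\Theta(k/\epsilon))$ examples when $1\le k<\infty$. For stationary windows no number of examples suffices.

The dependence on $L$ also gives a depth lower bound. If $k\ge1$ and $\mathcal E_{L,H}\le n^{-\gamma}$ for a fixed $\gamma>0$, then $3^{11L}\ge cn^\gamma/(1+\ln n)$. Thus $L\ge(\gamma/11-o(1))\log_3n$. This order is tight.

**Theorem 4.2** (***Logarithmic depth restores the rate***). *If $L\ge1+\lfloor\log_{9/4}n\rfloor$, then $\mathcal E_{L,1}\le C(1/n+1/d)$ for all $d\ge1$ and $k\in\{0,1,\dots,\infty\}$.*

**Beyond LSA.** The lower bound uses the fact that LSA outputs zero on a zero context. One might hope that a bias term removes the logarithm. To test this, let $\mathcal E^{\rm poly}_D$ be the infimum of $\mathcal E$ over all polynomials of degree at most $D$ in the prompt. For a suitable $D$, this class contains any fixed-depth network built from linear attention, affine maps and polynomial activations of fixed degree. Its width and its encodings of states and positions may be arbitrary.

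**Theorem 4.3** (***Optimal rate at bounded degree***). *Put $R'=1/n$ for $k\le1$, and $R'=\min\{1,k/\ell\}^3$ for $2\le k\le\infty$. For all $n,d\ge1$ and $D\ge3$,*
$$cD^{-13}R'\ \le\ \mathcal E^{\rm poly}_D\ \le\ \mathcal E^{\rm poly}_3\ \le\ CR'.$$

The proofs of Theorems 4.2 and 4.3 are in Appendices C and D. The table summarizes the rates for $d\ge n$.

| Predictor | $k=0$ | $k=1$ | fixed $k\ge2$ | stationary |
|---|---|---|---|---|
| LSA, fixed depth | $\Theta(1/n)$ | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ | $\Theta(1)$ |
| Polynomials, fixed degree $\ge3$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/\log^3n)$ | $\Theta(1)$ |
| LSA, depth $1+\lfloor\log_{9/4}n\rfloor$ | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ |
| Counting | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ |

## 5 Conclusion

One LSA head learns binary Markov chains in context at the best rate available to any fixed depth. Its success depends on the known initial distribution. After a burn-in, the trace of that distribution is multiplied by $\lambda^k$, and a model of fixed depth needs exponentially many examples to compensate.

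**Limitation.** We treat binary first-order chains under the uniform prior of [1]. Our results concern optimal weights and do not show that training finds them. The factors $3^{-11L}$ and $D^{-13}$ are not optimized. The lower bounds do not cover softmax, ReLU or layer normalization, which are not polynomial.

# Appendix

Appendix A collects facts about polynomials. Appendix B analyzes the single head. Appendix C proves the lower bounds of Theorems 4.1 and 4.3. Appendix D gives the two remaining constructions.

## A Polynomial Approximation

We use two classical results [16, Chapters 4 and 5].

* *Müntz's distance formula.* For distinct nonnegative exponents $\gamma_i$ and $j\ge0$, the distance in $L^2[0,1]$ from $\lambda^j$ to $\mathrm{span}\{\lambda^{\gamma_i}\}$ is
$$\frac1{\sqrt{2j+1}}\prod_i\frac{|\gamma_i-j|}{\gamma_i+j+1}.$$
* *Markov's inequality.* A polynomial $f$ of degree at most $N$ on an interval of length $w$ satisfies $\sup|f'|\le(2N^2/w)\sup|f|$.

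**Lemma A.1.** *Let $j\in\{0,1\}$, let $k\ge j+1$ and $N\ge1$ be integers, and let $\gamma>0$. Then*
$$\Delta_j(k,N,\gamma):=\min_{\psi\in\mathrm{span}\{\lambda^i:\,k\le i\le N\}}\int_{-\gamma}^{\gamma}(\lambda^j-\psi)^2\,d\lambda\ \asymp\ \big(\gamma\min\{1,k/N\}\big)^{2j+1}.$$
*For $j=1$, allowing a constant term in $\psi$ does not change the minimum.*

*Proof.* By symmetry, only the exponents with the parity of $j$ matter. These are $2i+j$ for $K\le i\le J$, where $K=\lceil(k-j)/2\rceil\ge1$ and $J=\lfloor(N-j)/2\rfloor$. Rescaling and Müntz's formula give
$$\Delta_j=\frac{2\gamma^{2j+1}}{2j+1}\prod_{i=K}^J\Big(1+\frac{2j+1}{2i}\Big)^{-2}.$$
If $J<K$, then $N\le k$ and the product is $1$. Otherwise $k\le N$, $K\asymp k$ and $J\asymp N$, and the logarithm of the product is $-(2j+1)\ln(J/K)+O(1)$. ∎

**Lemma A.2.** *If $f$ has degree at most $N$, then $|f|_1\le C4^N\big(\int_{-1}^1f^2\big)^{1/2}$.*

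*Proof.* The Legendre recurrence $(i+1)P_{i+1}=(2i+1)\lambda P_i-iP_{i-1}$ gives $|P_i|_1\le3^i$. Expand $f$ in the orthonormal basis $\sqrt{i+1/2}\,P_i$ and apply Cauchy–Schwarz, using $\sum_{i\le N}(i+1/2)9^i\le C16^N$. ∎

## B Proofs for 1-Layer LSA

### B.1 Endpoint Identity (Lemma 3.1)

Put $\delta=(p-\mu)\lambda^k$. For $s\le t$, equation (1) gives
$$\mathbb E_{\mu,\lambda}[z_sz_t]=\mu^2+\rho\lambda^{t-s}+\mu\delta\lambda^{s-1}+(1-\mu)\delta\lambda^{t-1}.\tag{4}$$
Hence, up to a term that does not depend on $t$, the expectation $\mathbb E_{\mu,\lambda}[(qz_1-pz_{d+1})z_t]$ equals
$$\big[q\rho+(q-\mu)\delta\big]\lambda^{t-1}-p\rho\lambda^{d+1-t}.$$
Here $(q-\mu)\delta=(pq-\rho)\lambda^k$. Multiply by $a_t$ and sum over $t$. The omitted term cancels because $\sum_ta_t=0$, which proves (i).

For (ii), set
$$g_1=\frac{\psi}{pq\lambda^k},\qquad g_2=\frac{(q-\lambda^k)g_1}{p},\qquad g=g_1+g_2^*.$$
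These polynomials have degree at most $d$, and $|g|_1\le C|\psi|_1$. Since $g_2(1)=-g_1(1)$, we have $g(1)=0$. Let $a$ be the coefficient vector of $g$. Using $g^*=g_1^*+g_2$ in (i),
$$\mathbb E_{\mu,\lambda}[b^\top\mathsf G_0a]=\psi+\big[pq\lambda^k+\rho(q-\lambda^k)\big]g_2^*-p\rho g_1^*.$$
Finally, $g_1^*=\lambda^k\psi^*/(pq)$ and $g_2^*=(q\lambda^k-1)\psi^*/(p^2q)$. The claim follows from $|\lambda|\le1$ and $0\le\rho\le1/4$. ∎

### B.2 The Case without Burn-In (Theorem 3.2)

We begin with estimates that hold for every $k$. For $t\ge2$, the innovations $\varepsilon_t=z_t-\alpha-\lambda z_{t-1}$ are martingale differences given the kernel. Their variances are
$$v_t=(1-m_{t-1})\,p_{01}(1-p_{01})+m_{t-1}\,p_{11}(1-p_{11})\le\tfrac14.$$
Let $r(x)=\alpha-(1-\lambda)\bar x$. Summing the innovations of the query window gives $d\,r(x)=z_{d+1}-z_1-\sum_{t=2}^{d+1}\varepsilon_t$. Therefore
$$\|r\|\le\frac{\sigma_d}{\sqrt d}+\frac1d,\qquad\text{where }\ \sigma_d^2=\frac1d\sum_{t=2}^{d+1}\mathbb Ev_t\le\frac14.\tag{5}$$
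The error of the head (2) is $(\theta_1-\lambda)(x_d-\bar x)+(\theta_0-1)\bar x-r(x)$, so
$$\sqrt{\mathcal E}\le\|\theta_0-1\|+\|\theta_1-\lambda\|+\|r\|.\tag{6}$$
Given the kernel, $\theta_j$ is an average of $n$ independent terms bounded by $|a_j|_1$. Its variance is thus at most $|a_j|_1^2/n$.

**Lemma B.1.** *For every $k$, every predictor $\xi^\top x$ in which $\xi$ depends only on the context satisfies*
$$\mathcal E\ \ge\ \mathbb E\,\frac{\alpha^2}{(1-m_1)^{-1}+\alpha^2\sum_{t=2}^dv_t^{-1}}\ \ge\ \frac cd.$$

*Proof.* Condition on the kernel and the context. Write
$$\xi^\top x-\lambda x_d=u_1x_1+\sum_{t=2}^du_t(x_t-\lambda x_{t-1}).$$
The error has mean $\beta=u_1m_1+\alpha\sum_{t\ge2}u_t-\alpha$ and second moment $\beta^2+u_1^2m_1(1-m_1)+\sum_{t\ge2}u_t^2v_t$. Applying Cauchy–Schwarz to $\alpha=-\beta+u_1m_1+\alpha\sum_{t\ge2}u_t$ gives the first inequality. For the second, restrict to $p_{01},p_{11}\in[1/3,2/3]$, where $v_t\ge2/9$ and $m_1\le\max\{p,2/3\}$. ∎

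*Proof of Theorem 3.2.* For $j\in\{0,1\}$, the vector $a_j$ corresponds to $g=(\lambda^j-\lambda^{d-j})/(pq)$, and $g^*=-g$. Lemma 3.1(i) gives $\mathbb E_{\mu,\lambda}\theta_j=\lambda^j-\lambda^{d-j}$. Each term $(b^\top z)(a_j^\top z)$ is bounded by $1/(pq)$, and $\mathbb E\lambda^{2d-2}\le d^{-2}$. Thus
$$\|\theta_j-\lambda^j\|\le\frac1{pq\sqrt n}+\frac1d.$$
By (5) and (6),
$$\sqrt{\mathcal E}\le\frac2{pq\sqrt n}+\frac{\sigma_d}{\sqrt d}+\frac3d,$$
which proves the first claim.

Write $w=1-p_{11}$. For almost every kernel, $v_t$ converges to $v=2\alpha w/(\alpha+w)-\alpha w>0$. Direct integration gives
$$\mathbb Ev=\frac43(1-\ln2)-\frac14=\frac{13}{12}-\frac43\ln2.$$
Bounded convergence gives $\sigma_d^2\to\mathbb Ev$, so our head has $\limsup d\,\mathcal E\le\mathbb Ev$ when $n/d\to\infty$. Lemmas 2.1 and B.1, with Fatou's lemma, give $\liminf d\inf_{L,H}\mathcal E_{L,H}\ge\mathbb Ev$. ∎

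### B.3 Upper Bound with Burn-In (Theorem 4.1)

The case $d=1$ is trivial, and Theorem 3.2 covers $k=0$. Put $N=\lfloor\ell/6\rfloor$. If $k>N$, then $R\ge1/6$ and there is nothing to prove. So assume $1\le k\le N$.

Let $\psi_0$ attain $\Delta_0(k,N,2)$, and set $\psi_1=\lambda\psi_0$ and $\Phi=1-\psi_0$. By Lemmas A.1 and A.2,
$$\int_{-2}^2\Phi^2\le\frac{Ck}N,\qquad |\Phi|_1+|\psi_0|_1+|\psi_1|_1\le C4^N.$$
We approximate on $[-2,2]$ in order to control the reversals $\psi_j^*=\lambda^{d-j}(1-\Phi(1/\lambda))$. The substitution $\lambda\mapsto1/\lambda$ gives
$$\int_{1/2\le|\lambda|\le1}\Phi(1/\lambda)^2\,d\lambda\le\int_{-2}^2\Phi^2.$$
For $|\lambda|\le1/2$, since $d\ge6N$,
$$|\lambda^{d-1}\Phi(1/\lambda)|\le|\Phi|_1\,2^{N+1-d}\le C2^{-d/2}.$$
The density of $\lambda$ is at most $1$ and $\mathbb E\lambda^{2d-2}\le d^{-2}$, so $\|\psi_j^*\|^2\le C(k/N+1/d)$.

Let $a_j$ be the vector that Lemma 3.1(ii) assigns to $\psi_j$, which has degree at most $N+1\le d$. Then
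$$\|\theta_j-\lambda^j\|^2\le\frac{|a_j|_1^2}n+2\|\Phi\|^2+C\|\psi_j^*\|^2\le C\Big(\frac{16^N}n+\frac kN+\frac1d\Big).$$
We have $16^N\le e^{\ell/2}\le\sqrt{en}$, $n^{-1/2}\le C/\ell$ and $N\asymp\ell$. Equations (5) and (6) now give $\mathcal E\le Ck/\ell\le CR$. ∎

## C Proofs of the Lower Bounds (Theorems 4.1 and 4.3)

Fix a degree $D\ge1$, and put
$$\eta=\frac1{128D^2},\qquad\Omega=\{(\mu,\lambda):\ 2\eta\le\mu\le1/2,\ |\lambda|\le\eta\}.$$
On $\Omega$, both $p_{01}=\mu(1-\lambda)$ and $p_{11}=\mu+\lambda(1-\mu)$ lie in $[\eta,3/4]$, and the prior density is at least $1/2$. The mean $m_1$ is either $p$ or a convex combination of $p_{01}$ and $p_{11}$. Hence $\min\{m_1,1-m_1\}\ge c\eta$ on $\Omega$.

For a polynomial $F$ of degree at most $D$ in the entries of the $n+1$ windows, define
$$J_j(F)=\iint_\Omega\mathbb E_{\mu,\lambda}(F-\lambda^j)^2\,d\mu\,d\lambda,\qquad j\in\{0,1\}.$$

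### C.1 From Prediction to Estimation

**Lemma C.1.** *Let $\hat y$ be a polynomial of degree at most $D$ in the prompt.*

*(i) If $F=\hat y|_{x_d=1}-\hat y|_{x_d=0}$, then $\mathcal E(\hat y)\ge cD^{-2}J_1(F)$.*

*(ii) If $\hat y=\xi^\top x$ as in Lemma 2.1 and $F=\sum_t\xi_t$, then $F(0)=0$ and $\mathcal E(\hat y)\ge cD^{-6}J_0(F)$.*

*Proof.* (i) Condition on a kernel in $\Omega$, on the context and on $x_1,\dots,x_{d-1}$. The error is affine in $x_d$ with slope $F-\lambda$. The conditional variance of $x_d$ is at least $c\eta$. Integrate over $\Omega$.

(ii) Condition on a kernel in $\Omega$ and on the context. Since $\mathbb E_{\mu,\lambda}[x_t\mid x_1]=\mu+(x_1-\mu)\lambda^{t-1}$, the mean of the error given $x_1$ is
$$e(x_1)=\mu(F-1)+(x_1-\mu)\Big(\sum_t\xi_t\lambda^{t-1}-\lambda^d\Big).$$
Thus $\mu(F-1)=\mu e(1)+(1-\mu)e(0)$. By Jensen's inequality, the conditional excess risk is at least
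$$\min\{m_1,1-m_1\}\max\{e(0)^2,e(1)^2\}\ge c\eta\mu^2(F-1)^2\ge c\eta^3(F-1)^2.$$
Integrate over $\Omega$. ∎

### C.2 Estimation at Bounded Degree

**Lemma C.2.** *Let $F$ have degree at most $D$.*

*(i) For every $k$, $J_1(F)\ge cD^{-8}/n$.*

*(ii) If $k\ge1$ and $F(0)=0$, then $J_0(F)\ge cD^{-5}\min\{1,k/\ell\}$.*

*(iii) If $k\ge2$, then $J_1(F)\ge cD^{-11}\min\{1,k/\ell\}^3$.*

*Proof.* **Step 1: extrapolation to $\mu=0$.** Let $f$ have degree at most $2D$, and let $f_{\max}$ be the maximum of $|f|$ on $[0,1/2]$. Markov's inequality gives $|f'|\le16D^2f_{\max}$ there. So $|f|\ge f_{\max}/2$ on a subinterval of length $4\eta$, at least half of which lies in $[2\eta,1/2]$. Therefore
$$|f(0)|\le\eta^{-1}\int_{2\eta}^{1/2}|f|.\tag{7}$$

By (1) and the independence of the windows, $\mathbb E_{\mu,\lambda}F$ is a polynomial in $(\mu,\lambda)$ of degree at most $D$ in $\mu$. Let $h(\lambda)$ be the value of this polynomial at $\mu=0$. This defines $h$ for all complex $\lambda$, including values that correspond to no kernel. Likewise $\mathbb E_{\mu,\lambda}(F-\lambda^j)^2$ has degree at most $2D$ in $\mu$.

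Apply (7) to $(\mathbb E_{\mu,\lambda}F-\lambda^j)^2$ and use Jensen's inequality on $\Omega$. Then apply (7) to $\mathbb E_{\mu,\lambda}(F-\lambda^j)^2$. This gives
$$\int_{-\eta}^\eta(h-\lambda^j)^2\,d\lambda\le\frac{J_j(F)}\eta,\qquad\int_0^\eta\mathbb E_{0,\lambda}(F-\lambda^j)^2\,d\lambda\le\frac{J_j(F)}\eta.\tag{8}$$
In the second integral, $(0,\lambda)$ is the valid kernel with $p_{01}=0$ and $p_{11}=\lambda$.

**Step 2: the absorbing chain.** Under this kernel a chain consists of $\tau$ ones followed by zeros, where $\tau$ has law
$$\nu_\lambda(0)=q,\qquad\nu_\lambda(t)=p(1-\lambda)\lambda^{t-1}\quad(t\ge1).$$
The window is $z_t=\mathbf 1\{\tau\ge k+t\}$. A nonconstant monomial in one window, with largest index $t$, has mean $p\lambda^{k+t-1}$. Consequently, for $k<\infty$,
$$\lambda^k\ \text{ divides }\ h-F(0),\qquad\deg h\le D(k+d).\tag{9}$$
For $k=\infty$, $h$ is the constant $F(0)$.

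Define $\nu_\zeta$ by the same formula for complex $\zeta$ with $|\zeta|<1$. Its total mass is still $1$. For $\lambda\in[\eta/2,\eta]$ and $|\zeta|\le4\eta$, summing a geometric series gives
$$\mathbb E_{0,\lambda}\Big|\frac{\nu_\zeta(\tau)}{\nu_\lambda(\tau)}-1\Big|^2=\frac{p\,|\zeta-\lambda|^2}{(1-\lambda)(\lambda-|\zeta|^2)}\le\frac{3|\zeta-\lambda|^2}\eta\le1.\tag{10}$$
Both inequalities use $\eta\le1/128$.

**Step 3: proof of (i).** Let $\delta=\eta/(4\sqrt{n+1})$ and $\lambda\in[\eta/2,3\eta/4]$. By (10), the $\chi^2$-divergence of $\nu_{\lambda+\delta}^{\otimes(n+1)}$ from $\nu_\lambda^{\otimes(n+1)}$ is at most $e^{3\eta/16}-1\le1$. Their total variation distance is thus at most $1/2$. Since $(F-\lambda)^2+(F-\lambda-\delta)^2\ge\delta^2/2$ pointwise,
$$\mathbb E_{0,\lambda}(F-\lambda)^2+\mathbb E_{0,\lambda+\delta}(F-\lambda-\delta)^2\ge\delta^2/4.$$
Integrating over $\lambda$ and using (8) gives $2J_1(F)/\eta\ge\eta\delta^2/16$. So $J_1(F)\ge c\eta^4/n$, which is (i).

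**Step 4: a bound on a complex disk.** Take $j=0$ for (ii) and $j=1$ for (iii). If $k=\infty$, the first integral in (8) is at least $\frac23\eta^{2j+1}$, and the claim follows. The claim also holds if $J_j(F)>\eta^2$. So assume $k<\infty$ and $J_j(F)\le\eta^2$.

By (8), some $\lambda_0\in[\eta/2,\eta]$ has $\mathbb E_{0,\lambda_0}(F-\lambda_0^j)^2\le2$, and hence $\mathbb E_{0,\lambda_0}F^2\le9$. For $|\zeta|\le4\eta$, put $W_i=\nu_\zeta(\tau_i)/\nu_{\lambda_0}(\tau_i)-1$, where $\tau_i$ belongs to the $i$th chain. Under $(0,\lambda_0)$ the $W_i$ are independent and centered, and their second moments are at most $1$ by (10). We have
$$h(\zeta)=\mathbb E_{0,\lambda_0}\Big[F\prod_{i=1}^{n+1}(1+W_i)\Big]=\mathbb E_{0,\lambda_0}\Big[F\sum_{|S|\le D}\ \prod_{i\in S}W_i\Big].$$
The first equality holds for each monomial of $F$, because $\sum_{u\ge k+t}\nu_\zeta(u)=p\zeta^{k+t-1}$. The second holds because each monomial involves at most $D$ windows.

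The products $\prod_{i\in S}W_i$ are orthogonal, and there are at most $(n+2)^D$ of them. Cauchy–Schwarz gives
$$|h(\zeta)|\le3(n+2)^{D/2}\qquad\text{for }|\zeta|\le4\eta.\tag{11}$$

**Step 5: approximation.** Let $h_N$ be the Taylor polynomial of $h$ of degree $N$. By (11) and Cauchy's estimates, on $[-\eta,\eta]$ we have
$$|h-h_N|\le3(n+2)^{D/2}\sum_{i>N}4^{-i}=(n+2)^{D/2}4^{-N}.$$
By (9) and Lemma A.1, the distance from $h_N$ to $\lambda^j$ in $L^2[-\eta,\eta]$ is at least $\Delta_j(k,N,\eta)^{1/2}\ge c(\eta/N)^{3/2}$.

Choose $N=\lceil C_1D(1+\ln n)\rceil$. For a sufficiently large absolute constant $C_1$,
$$\sqrt{2\eta}\,(n+2)^{D/2}4^{-N}\le\tfrac12\Delta_j(k,N,\eta)^{1/2}.$$
The triangle inequality then gives $\int_{-\eta}^\eta(h-\lambda^j)^2\ge\frac14\Delta_j(k,N,\eta)$.

By the degree bound in (9), the same integral is also at least $\Delta_j(k,D(k+d),\eta)$. Apply Lemma A.1 to both bounds, and use $k/(k+d)\ge\frac12\min\{1,k/d\}$. We obtain
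$$\int_{-\eta}^\eta(h-\lambda^j)^2\,d\lambda\ge c\Big(\frac\eta D\min\{1,k/\ell\}\Big)^{2j+1}.$$
With (8), this proves (ii) and (iii). ∎

### C.3 Completing the Lower Bounds

Lemmas C.1(i) and C.2(i) give $\mathcal E^{\rm poly}_D\ge cD^{-10}/n$ for every $k$. For $k\ge2$, Lemmas C.1(i) and C.2(iii) give $\mathcal E^{\rm poly}_D\ge cD^{-13}\min\{1,k/\ell\}^3$. This is the lower bound of Theorem 4.3.

For LSA, take $D=3^L$. The first bound above gives $\mathcal E_{L,H}\ge cD^{-10}/n$, and Lemma B.1 gives $\mathcal E_{L,H}\ge c/d$. For $k\ge1$, Lemmas C.1(ii) and C.2(ii) give $\mathcal E_{L,H}\ge cD^{-11}\min\{1,k/\ell\}$. Averaging these bounds proves the lower bound of Theorem 4.1. ∎

## D Proofs of the Remaining Upper Bounds

### D.1 Logarithmic Depth (Theorem 4.2)

We may assume $d\ge2$ and $L=1+\lfloor\log_{9/4}n\rfloor$. Put $\kappa=(9/4)^{L-1}\in(4n/9,n]$.

**The weights.** Define $B\in\mathbb R^{2\times(d+1)}$ by $B(x,y)=(x_d,\bar x)/\sqrt2$. Its right inverse $B^+=B^\top(BB^\top)^{-1}$ has zero last row. For $0\le l\le L-1$, take
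$$Q_l=(9/4)^lB^\top B,\qquad P_l=\begin{cases}-\frac13B^+B,&l<L-1,\\ e_{d+1}e_{d+1}^\top,&l=L-1.\end{cases}$$
Let $\phi_{l,i}$ be the $i$th column of $(3/2)^lBZ_l$, and let $S_l=\frac1n\sum_{i\le n}\phi_{l,i}\phi_{l,i}^\top$. The first $L-1$ layers leave the labels unchanged and perform the Newton–Schulz step $\phi_{l+1,i}=\frac12(3I-S_l)\phi_{l,i}$.

Write $\phi_i=\phi_{0,i}$, $\phi=\phi_{n+1}$ and $S=S_0$. Each $\phi_i$ has Euclidean length at most $1$, so $0\preceq S\preceq I$. The last layer outputs
$$\hat y=\sum_{i\le n}\omega_iy^{(i)},\qquad\omega_i=\frac1n\phi^\top g(S)\phi_i,\qquad g(s)=\prod_{l=0}^{L-2}\frac{(3-s_l)^2}4,$$
where $s_0=s$ and $s_{l+1}=s_l(3-s_l)^2/4$. In particular $sg(s)=s_{L-1}$.

The identity $1-s_{l+1}=(1-s_l)^2(4-s_l)/4$ shows that the iteration preserves $[0,1]$. It also shows that each step multiplies $s_l/(1-s_l)$ by at least $9/4$. So for $s\in[0,1]$,
$$sg(s)^2\le\min\{1/s,\kappa\}\le\frac2{s+1/n},\qquad(1-sg(s))^2\le\frac1{1+\kappa s}\le\frac9{4n}\cdot\frac1{s+1/n}.\tag{12}$$

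**The risk.** Put $\Lambda=\phi^\top(S+I/n)^{-1}\phi$. By (12), $\sum_i\omega_i^2\le2\Lambda/n$. Since $\phi\phi^\top\preceq I$,
$$\Lambda\le2n\,\phi^\top\Big(I+\sum_{i\le n+1}\phi_i\phi_i^\top\Big)^{-1}\phi.$$
The quadratic form on the right, summed over the $n+1$ choices $\phi=\phi_i$, is at most $2$. As in [15], exchangeability then gives $\mathbb E[\Lambda W]\le4\,\mathbb EW$ for every $W\ge0$ that is a symmetric function of the $n+1$ inputs given the kernel.

Let $w=\sqrt2(\lambda,1-\lambda)$, so $w^\top w\le10$, and let $r_i=r(x^{(i)})$. Then $y^{(i)}=w^\top\phi_i+r_i+\varepsilon^{(i)}$. Given the kernel and all inputs, the $\varepsilon^{(i)}$ are independent and centered, with variance at most $1/4$. The prediction error is
$$\sum_{i\le n}\omega_i\varepsilon^{(i)}+\sum_{i\le n}\omega_ir_i-\phi^\top(I-Sg(S))w-r_{n+1}.$$
By Cauchy–Schwarz and (12), the second moments of the first three terms are at most
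$$\frac{\mathbb E\Lambda}{2n}\le\frac2n,\qquad\frac2n\,\mathbb E\Big[\Lambda\sum_{i\le n+1}r_i^2\Big]\le16\|r\|^2,\qquad\frac{90\,\mathbb E\Lambda}{4n}\le\frac{90}n,$$
respectively. By (5), $\|r\|^2\le C/d$, which completes the proof. ∎

### D.2 Cubic Predictors (Theorem 4.3)

Let $\hat m_t=\frac1n\sum_{i\le n}z^{(i)}_t$. Given a quadratic polynomial $\hat\lambda$ in the context, consider the cubic predictor
$$\hat y=\hat m_2+\hat\lambda(x_d-\hat m_1).$$
Since $\alpha=m_2-\lambda m_1$, its error is $(\hat m_2-m_2)-\lambda(\hat m_1-m_1)+(\hat\lambda-\lambda)(x_d-\hat m_1)$. Thus $\sqrt{\mathcal E}\le n^{-1/2}+\|\hat\lambda-\lambda\|$. As $1/n\le CR'$, it suffices to find $\hat\lambda$ with $\|\hat\lambda-\lambda\|^2\le CR'$.

**The case $k\le1$.** We have $\mathbb E_{\mu,\lambda}[z_1z_2]=m_1(\alpha+\lambda)$. Also $m_1=p$ if $k=0$, and $m_1=\alpha+\lambda p$ if $k=1$. Substitution gives
$$pq\lambda=\begin{cases}\mathbb E_{\mu,\lambda}[z_1z_2]-pm_2,&k=0,\\ \mathbb E_{\mu,\lambda}[z_1z_2]-q(m_2-m_1)-m_1^2,&k=1.\end{cases}$$
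Replacing each moment by its context average gives a quadratic $\hat\lambda$ with mean squared error at most $C/n$.

**The case $k\ge2$.** Put $N=\lfloor\ell/14\rfloor$. If $k>N$, then $R'\ge c$ and we take $\hat\lambda=0$. Assume $k\le N$. For $k\le u\le d-1$, let $t=u-k+1$ and define
$$Y_u=(qz_t-pz_{t+1})(z_t-z_{t+1})+(z_1-z_2)(z_2-z_{u+2}).$$
The pair $(z_t,z_{t+1})$ is a window of length two with burn-in $u$. By Lemma 3.1(i), the first product has mean $(1-\lambda)[pq\lambda^u+\rho(1-\lambda^u)]$. By (4), the second has mean $-\rho(1-\lambda)(1-\lambda^u)$. Hence $|Y_u|\le2$ and
$$\mathbb E_{\mu,\lambda}Y_u=pq\,\lambda^u(1-\lambda).\tag{13}$$

We therefore approximate $\lambda$ by a polynomial divisible by $\lambda^k(1-\lambda)$. Let $\psi_1$ attain $\Delta_1(k,N,1)$. Let $T_{N+1}$ be the Chebyshev polynomial, and let
$$K(\lambda)=\frac{1-T_{N+1}(\lambda)}{(N+1)^2(1-\lambda)}$$
be the normalized Fejér kernel. It has degree $N$ and $K(1)=1$. On $[-1,1]$ it satisfies $0\le K\le\min\{1,\,2/(N^2(1-\lambda))\}$, so
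$$\|K\|^2\le\int_{-1}^1K^{3/2}(1-\lambda)\,d\lambda\le8N^{-3}.$$
Set $\psi=\psi_1(1-K)$. From $\lambda-\psi=(\lambda-\psi_1)(1-K)+\lambda K$ and Lemma A.1, we get $\|\lambda-\psi\|^2\le C(k/N)^3$.

Write $\psi=\sum_{u=k}^{2N-1}\beta_u\lambda^u(1-\lambda)$, noting that $2N\le d$. The $\beta_u$ are partial sums of the coefficients of $\psi$, so Lemma A.2 gives $\sum_u|\beta_u|\le CN16^N$. Let $\hat\lambda$ be the context average of $\sum_u\beta_uY_u/(pq)$. By (13), its mean given the kernel is $\psi(\lambda)$. Its variance is at most
$$\frac{CN^2\,256^N}n\le\frac{Ce^{\ell/2}}n\le\frac C{\sqrt n}\le\frac C{\ell^3}.$$
Therefore $\|\hat\lambda-\lambda\|^2\le C(k/\ell)^3$, as required. ∎
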